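# How Many Diseases Can Share a Pool? Cost and Capacity Limits of Multi-disease Testing with Error-Free Assays

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A laboratory must diagnose $m$ subjects for $n$ diseases, using pooled specimens and multiplex assays whose cost is concave in the number of diseases. Existing designs are optimized within fixed families of protocols. We ask for the least expected cost over *all* adaptive policies, assuming error-free assays, unrestricted pools, and independent subjects.

**Methodology/results:** For independent diseases with arbitrary prevalences, an explicit formula gives this cost up to an absolute constant factor, provided that every disease has at least logarithmically many expected cases. For worst-case co-infections, our bounds match up to a doubly logarithmic factor. For a common prevalence $p\to0$ and $m$ superpolynomial in $n/p$, we also find the leading constant. The optimal number of tests per subject is then asymptotic to
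$$\min\Big\{1,\ p\max\Big\{\log_2\frac1p,\ \frac{\ln R}{(\ln 2)^2}\Big\}\Big\},$$
uniformly in $n$, where $R=n$ under worst-case co-infections and $R=np/\ln m$ under independence.

**Managerial implications:** In this idealized model, the combined prevalence of the diseases does not limit pooling. In the equal-prevalence regime above, pooling saves tests under every co-infection structure until $p$ reaches about $0.48/\ln n$, whereas Dorfman designs stop saving at a prevalence of order $1/n$. For independent diseases, one policy is within a constant factor of optimal for cost and capacity simultaneously.

**Keywords:** Multiplex assay, pooled testing, adaptive testing, robust design, information-theoretic limits

## 1 Introduction and Motivation

Multiplexing lets one test cover several diseases, and pooling lets it cover several subjects. The two interfere, because a larger assay makes a pool more likely to be positive for something. Bish, Bish, and El Hajj [6] studied this interference for designs that partition the diseases into assays and apply Dorfman pooling or individual testing to each assay. In that family, no design improves on one test per subject once the *combined* prevalence exceeds about $0.31$. Moreover, the cheapest design and the design with the fewest tests can be very different.

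Their findings raise a more basic question: how much of the interference belongs to the technology, and how much to the protocol? A policy can overlap pools, retest in many stages, and change assays as results arrive. It must still submit the same pool for all diseases in an assay, although each disease would call for a different follow-up. We determine what this constraint costs. Throughout, assays are error-free, and pool sizes and the number of stages are unrestricted.

**Methodological contributions:** **(1)** For independent diseases and sufficiently many subjects, we find the optimal cost up to an absolute constant, for every prevalence vector and every concave assay cost. Nearly matching bounds hold when only the marginal prevalences are known (Theorem 1). **(2)** For a small common prevalence and a large population, we find the optimal number of tests with its leading constant, in both models and for every number of diseases (Theorem 2). **(3)** We show that a masking obstruction from *nonadaptive* single-disease testing constrains *fully adaptive* multi-disease testing. We also show how far it can be overcome by regrouping subjects according to their known infections.

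**Managerial contributions and insights:** In the regime of Theorem 2: **(1)** About $p^{-\ln 2}$ diseases can be screened with asymptotically the capacity needed for one, whatever their co-infection structure. **(2)** Beyond that point, each doubling of the number of diseases adds about $p/\ln 2$ tests per subject in the worst case, until individual testing is reached. **(3)** Under independence, a larger testing volume reduces this penalty, but only through $\ln\ln m$.

We review related work in §2 and formulate the problem in §3. The main results are in §4 and their consequences are in §5. Limitations are discussed in §6. The proofs are in the Appendix.

## 2 Literature Review

Work on multiplex pooling has concentrated on particular protocols. These include two-stage testing [19], hierarchical testing [12], array testing [13], and the assay portfolios of [6]. The closest later model is [18], which tailors each subject's retest assay to the pooled outcomes. We use tailored assays as well. Any protocol that eventually tests every infected subject alone uses at least the combined prevalence in tests per subject, and our policies avoid this requirement. Concomitant group testing [8] also involves several hidden sets, but its tests return a single bit. We are not aware of an earlier characterization of the optimum over all adaptive multiplex policies as the number of diseases grows.

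For one disease, much more is known [4]. Adaptive testing attains the entropy bound to first order at low prevalence [14], and individual testing is optimal above Ungar's cutoff [20]. The constant $1/(\ln2)^2$ appears when adaptivity is restricted, both in two-stage testing [17] and in nonadaptive testing [5, 9, 10]. Theorem 2 has the shape of the threshold in [9, 10]. Here the number of diseases takes the place of the number of infected subjects, and adaptivity is unrestricted.

We borrow several tools from this literature. The correlation bound for masked infections comes from [1, 2, 17]. Our random pooling rounds are variants of the designs in [15], with the decoding rule of [3]. Lemma A.7 is a quantitative approximate-recovery version of the first-moment and expansion argument in [9]. The main additional ingredients are masking bounds that hold for all lists of pools at once, their combination across prevalence and assay-size scales, and the regrouping of subjects.

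## 3 The Notation, Decision Problem, and Model

### 3.1 The Notation and the Decision Problem

The diseases in $N=\{1,\dots,n\}$ have prevalences $\pi_1\ge\dots\ge\pi_n>0$. The status matrix $X\in\{0,1\}^{m\times n}$ has $X_{ji}=1$ if subject $j$ has disease $i$, in which case $(j,i)$ is a *positive pair*. Its rows are independent and share a law $P$ with marginals $\boldsymbol\pi$.

A *test* $(A,S)$ applies an assay $S\subseteq N$ to a pool $A$ of subjects. It costs $c(|S|)$ and reveals $\max_{j\in A}X_{ji}$ for each $i\in S$.

**Assumption (A).** *The function $c$ is non-decreasing and concave on $\{0,\dots,n\}$, with $c(0)=0$.*

This covers the assay costs in [6] and their convex combinations with the number of tests. The increments $d_s=c(s)-c(s-1)$ are non-negative and non-increasing.

A *policy* chooses tests sequentially, using earlier outcomes and possibly randomization. Like Dorfman testing, it must always stop with the correct matrix $X$, whatever that matrix is.

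### 3.2 Model Formulations

Let $P_{\rm ind}$ be the product law with marginals $\boldsymbol\pi$. The optimal costs per subject in the **independent** and **robust** models are
$$TC^{\rm ind}=\inf_{\text{policies}}\frac{\mathbb E_{P_{\rm ind}}[\text{cost}]}{m},\qquad TC^{\rm rob}=\inf_{\text{policies}}\ \sup_{P\text{ with marginals }\boldsymbol\pi}\frac{\mathbb E_{P}[\text{cost}]}{m}.$$
When $c(s)=1$ for all $s\ge1$, these count tests, and we write $T^{\rm ind}$ and $T^{\rm rob}$.

## 4 The Optimal Cost and Capacity

### 4.1 Preliminaries: Certificates and Information

**Definition 1.** *A test $(A,S)$ isolates the positive pair $(j,i)$ if $i\in S$ and $j$ is the only member of $A$ with disease $i$. A certificate for $X$ is a list of tests that isolates every positive pair.*

**Property 1.** *The tests that a policy performs on $X$ form a certificate for every matrix $X'\le X$.*

Write $a\vee b=\max\{a,b\}$ and $\phi(p)=p\ln(e/p)$. For integers $x,\ell\ge1$, define
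$$\sigma(x)=\sum_{x<k\le n}\frac{\pi_k}{k},\qquad V(\ell)=\sum_{s=1}^n d_s\min\big\{1,\ \phi(\pi_s)+\sigma(s\vee\ell)\big\},\qquad V_\infty=\sum_{s=1}^n d_s\,\phi(\pi_s).$$

**Property 2.** $\ TC^{\rm rob}\ge TC^{\rm ind}\ge\sum_{s=1}^n d_s\,\pi_s\max\{1,\log_2(1/\pi_s)\}\ge V_\infty/2$.

### 4.2 The Optimal Cost

**Theorem 1.** *There are absolute constants $C_0,C,\kappa>0$ such that the following holds for every $n$, every $\boldsymbol\pi$, every $c$ satisfying Assumption (A), and every*
$$m\ge m_0:=\big\lceil C_0\,\pi_n^{-1}\ln(en/\pi_n)\big\rceil .$$

1. *For independent diseases,*
$$\kappa\,V(\lceil\ln m\rceil)\le TC^{\rm ind}\le C\,V(\lceil\ln m\rceil).$$
2. *For worst-case co-infections, with $\ell_0=\lceil\ln m_0\rceil$,*
$$\kappa\,V(\ell_0)\le TC^{\rm rob}\le C\,V(1)\le C\Big(1+\frac{\ln\ell_0}{\ln(e/\pi_1)}\Big)V(\ell_0).$$

*In each part, the upper bound is met by a policy that does not depend on $c$.*

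The term $\phi(\pi_s)$ measures the information needed for disease $s$. The term $\sigma$ measures interference. It weights the $k$th most common disease by $1/k$, so it can be small even when the combined prevalence is close to one.

The policy groups diseases of similar prevalence and tests each group in rounds of random pools. A disease is dropped from a pool's assay once every member's status for it is known. In a large population, subjects are then regrouped by their known infections. Subjects with the same known infections can be pooled without those infections hiding any result that is still needed.

### 4.3 The Optimal Capacity

Let
$$\tau(p,R)=\min\Big\{1,\ p\max\Big\{\log_2\frac1p,\ \frac{\ln R}{(\ln2)^2}\Big\}\Big\}.$$

**Theorem 2.** *For every $\varepsilon>0$ there are $p_\varepsilon>0$ and $C_\varepsilon$ with the following property. If $n\ge1$, all prevalences equal $p\le p_\varepsilon$, and $m\ge(n/p)^{C_\varepsilon}$, then*
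$$\left|\frac{T^{\rm rob}}{\tau(p,n)}-1\right|\le\varepsilon\qquad\text{and}\qquad\left|\frac{T^{\rm ind}}{\tau(p,\,np/\ln m)}-1\right|\le\varepsilon .$$

To see why adaptivity cannot remove the term $\ln R$, fix a list of $tm$ pools, with $t$ bounded away from one. It fails to isolate a fraction of the positive pairs that is at least roughly $\exp(-t(\ln2)^2/p)$. With many diseases, this fraction is so concentrated that the estimate holds for all lists simultaneously. Even a tester who knew $X$ in advance would then have no short certificate.

## 5 Design Insight: Main Drivers of Cost and Capacity

In this section, the *rare-disease limit* means that all prevalences equal $p$, with $p\to0$ and $\ln m/\ln(n/p)\to\infty$.

### 5.1 Impact of the Number of Diseases

Table 1 lists the three regimes of Theorem 2.

Table 1: Optimal tests per subject in the rare-disease limit, to leading order

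| Tests per subject | Worst-case co-infections ($R=n$) | Independent diseases ($R=np/\ln m$) |
|---|---|---|
| $p\log_2(1/p)$ | $n\le p^{-\ln2}$ | $n\le p^{-1-\ln2}\ln m$ |
| $p\ln R/(\ln2)^2$ | intermediate $n$ | intermediate $n$ |
| $1$ | $n\ge e^{(\ln2)^2/p}$ | $n\ge p^{-1}e^{(\ln2)^2/p}\ln m$ |

**Corollary 1.** *In the rare-disease limit with $p=a/\ln n$ for a fixed $a>0$, we have $T^{\rm rob}\to\min\{1,a/(\ln2)^2\}$.*

**Example 1.** Let $p=1/n$. Under independence, the combined prevalence exceeds $0.63$. By [6, Theorem 2], the best partition design with Dorfman pooling therefore uses one test per subject. Any protocol that tests each infected subject alone uses more than $0.63$. In the rare-disease limit, $(1+o(1))\ln n/(n(\ln2)^2)$ tests per subject suffice under every co-infection structure.

### 5.2 Impact of the Cost Structure

For independent diseases, Theorem 1 gives one policy that is within a constant factor of optimal for all concave costs. In the first regime of Table 1, the trade-off between cost and capacity disappears to leading order.

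**Corollary 2.** *In the rare-disease limit with $n\le p^{-\ln2}$, we have $TC^{\rm rob}=(1+o(1))\,c(n)\,p\log_2(1/p)$, and one policy attains this for all $c$ satisfying Assumption (A). The same holds for $TC^{\rm ind}$ when $n\le p^{-1-\ln2}\ln m$.*

**Example 2.** The case study in [6] uses a cost of the form $c(s)=a+bs$ for $s\ge1$. Since $\sum_s\sigma(s)\le\sum_k\pi_k$, Theorem 1 gives, for $m\ge m_0$,
$$TC^{\rm ind}=\Theta\Big(a\min\Big\{1,\ \phi(\pi_1)+\sum_{k>\lceil\ln m\rceil}\frac{\pi_k}k\Big\}+b\sum_{k}\phi(\pi_k)\Big).$$
Up to constants, interference affects only the fixed part of the assay cost.

### 5.3 Impact of the Co-infection Structure and Testing Volume

For independent diseases with $m\ge\max\{m_0,e^n\}$, the interference term vanishes and $T^{\rm ind}=\Theta(\phi(\pi_1))$. The whole panel then needs only a constant multiple of the capacity for its most common disease.

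Volume gives no such guarantee under unknown co-infections. If $p\to0$, $n\ge e^{1/p}$, and $m\ge e^n$, Theorem 2 gives $T^{\rm ind}\sim p\log_2(1/p)$ but $T^{\rm rob}\to1$. The difficult populations in our proof are built from a limited catalog of co-infection patterns, so additional subjects offer no new ways to form useful pools.

## 6 Conclusions, with Limitations and Future Research Directions

Multiplexing and pooling interfere under every policy, but far less than they do under Dorfman testing. For equally rare diseases, the unavoidable loss is logarithmic in their number.

These results describe limits and are not laboratory protocols. We have not optimized the constants in Theorem 1, and the policy in Theorem 2 uses large batches and exhaustive decoding. Dilution, test errors, specimen volume, and turnaround time are not modeled. Restricting the available pools, assays, or stages preserves our lower bounds but may invalidate the upper bounds. Two mathematical questions remain open: the leading constant for unequal prevalences, and the gap in Theorem 1(2).

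## References

[1] A. Agarwal, S. Jaggi, and A. Mazumdar. Novel impossibility results for group-testing. arXiv:1801.02701, 2018.

[2] M. Aldridge. Individual testing is optimal for nonadaptive group testing in the linear regime. *IEEE Transactions on Information Theory*, 65(4), 2019.

[3] M. Aldridge, L. Baldassini, and O. Johnson. Group testing algorithms: Bounds and simulations. *IEEE Transactions on Information Theory*, 60(6), 2014.

[4] M. Aldridge, O. Johnson, and J. Scarlett. Group testing: An information theory perspective. *Foundations and Trends in Communications and Information Theory*, 15(3–4), 2019.

[5] W. H. Bay, J. Scarlett, and E. Price. Optimal non-adaptive probabilistic group testing in general sparsity regimes. *Information and Inference*, 11(3), 2022.

[6] D. R. Bish, E. K. Bish, and H. El Hajj. Disease bundling or specimen bundling? Cost- and capacity-efficient strategies for multidisease testing with genetic assays. *Manufacturing & Service Operations Management*, doi:10.1287/msom.2022.0296.

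[7] S. Boucheron, G. Lugosi, and P. Massart. On concentration of self-bounding functions. *Electronic Journal of Probability*, 14:1884–1899, 2009.

[8] T. V. Bui and J. Scarlett. Concomitant group testing. arXiv:2309.04221, 2023.

[9] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick. Information-theoretic and algorithmic thresholds for group testing. *IEEE Transactions on Information Theory*, 66(12), 2020.

[10] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick. Optimal group testing. *Combinatorics, Probability and Computing*, 30(6), 2021.

[11] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

[12] P. Hou, J. M. Tebbs, C. R. Bilder, and C. S. McMahan. Hierarchical group testing for multiple infections. *Biometrics*, 73(2), 2017.

[13] P. Hou, J. M. Tebbs, D. Wang, C. S. McMahan, and C. R. Bilder. Array testing for multiplex assays. *Biostatistics*, 21(3), 2020.

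[14] F. K. Hwang. A method for detecting all defective members in a population by group testing. *Journal of the American Statistical Association*, 67(339), 1972.

[15] O. Johnson, M. Aldridge, and J. Scarlett. Performance of group testing algorithms with near-constant tests per item. *IEEE Transactions on Information Theory*, 65(2), 2019.

[16] C. McDiarmid and B. Reed. Concentration for self-bounding functions and an inequality of Talagrand. *Random Structures & Algorithms*, 29(4), 2006.

[17] M. Mézard and C. Toninelli. Group testing with random pools: Optimal two-stage algorithms. *IEEE Transactions on Information Theory*, 57(3), 2011.

[18] A novel adaptive testing scheme for multidisease testing. *Operations Research*, doi:10.1287/opre.2025.2006.

[19] J. M. Tebbs, C. S. McMahan, and C. R. Bilder. Two-stage hierarchical group testing for multiple infections with application to the infertility prevention project. *Biometrics*, 69(4), 2013.

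[20] P. Ungar. The cutoff point for group testing. *Communications on Pure and Applied Mathematics*, 13(1), 1960.

## A Appendix

### A.1 Summary of Notation

The letters $C$ and $\kappa$ denote positive absolute constants that may change from line to line. We put $\ln_+=\max\{\ln,0\}$, $\phi(0)=0$, and $\pi_x=0$ for $x>n$. We extend $c$ to $[0,n]$ by linear interpolation. A *pool* isolates a pair if it does so when tested for all diseases.

For $b\ge0$, let $p_b=2^{-b}$. *Class $b$* consists of the $n_b$ diseases with prevalence in $(p_b/2,p_b]$. Define
$$G(x)=\sum_{b\ge0}p_b\ln_+(n_b/x).$$

### A.2 Preliminaries

Besides the Chernoff and bounded-differences inequalities, we use two published results.

- **Harris's inequality [11].** Increasing events of independent bits are non-negatively correlated.
- **The McDiarmid–Reed inequality [16]; see also [7].** Let $f\ge0$ be a function of independent variables, and let $f_k$ be its infimum over the $k$th variable. If $f-f_k\le1$ for all $k$ and $\sum_k(f-f_k)\le af$, then
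$$\Pr(f\le\mathbb Ef-u)\le\exp\Big(-\frac{u^2}{2(a\,\mathbb Ef+u/3)}\Big).$$

**Lemma A.1.** *For every integer $x\ge1$,*
$$G(x)\le8\sigma(x),\qquad \sigma(x)\le G(x)+C\pi_x,\qquad \sum_{b:\,n_b\ge x}\phi(p_b)\le C\phi(\pi_x).$$
*Consequently, $\sum_bp_b\,c(n_b)\le CV_\infty$.*

*Proof.* We may assume $x\le n$. Let $\bar n_b=n_0+\dots+n_b$ and $\bar G=\sum_bp_b\ln_+(\bar n_b/x)$. For each disease $k$, we have $\sum_{b:\bar n_b\ge k}p_b\in[2\pi_k,4\pi_k]$. Also, $\sum_{x<k\le\bar n_b}1/k$ lies between $\frac12\ln_+(\bar n_b/x)$ and $\ln_+(\bar n_b/x)$. Exchanging the sums gives $2\sigma(x)\le\bar G\le8\sigma(x)$. The first inequality follows because $G(x)\le\bar G$.

Let $a$ be the class of disease $x$. Then $\bar n_b<x$ for $b<a$, while for $b\ge a$,
$$\ln(\bar n_b/x)\le\ln(b-a+2)+\sum_{b'=a}^b\ln_+(n_{b'}/x).$$
Multiplying by $p_b$ and summing gives $\bar G\le Cp_a+2G(x)$, which proves the second inequality. The third holds because $n_b\ge x$ implies $b\ge a$. Finally, $\sum_bp_bc(n_b)=\sum_sd_s\sum_{b:n_b\ge s}p_b\le CV_\infty$. □

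For $0<q\le1/2$ and integers $w\ge2$, let
$$g_q(w)=-\ln\big(1-(1-q)^{w-1}\big),\qquad\beta(q)=\sup_{w\ge2}w\,g_q(w).$$

**Lemma A.2.** *For every $w\ge2$, we have $\sum_{q\in\{1/2,1/4,\dots\}}q\,w\,g_q(w)\le C$. Moreover, $q\beta(q)\le(\ln2)^2+o(1)$ as $q\to0$.*

*Proof.* Put $f(y)=-y\ln(1-e^{-y})$. Then $qwg_q(w)\le\frac w{w-1}f(q(w-1))$. The first claim follows from $f(y)\le C\min\{\sqrt y,1/y\}$. For the second, fix $\delta>0$. The maximum of $f$ is $f(\ln2)=(\ln2)^2$, so $qwg_q(w)\le(1+\delta)(\ln2)^2$ when $w-1\ge1/\delta$. For smaller $w$, we have $qwg_q(w)\le(1+1/\delta)\,q\ln(1/q)\to0$. □

### A.3 Supporting Results

**Masking.** Let $Y$ be a binary matrix with $r$ rows. A *population drawn from $Y$* consists of $M$ subjects, each assigned a row index, called its *type*, and having that row as its status vector. Types may repeat. Let $w(A)$ be the number of distinct types in pool $A$. A member of $A$ is *active* in $A$ if no other member has its type. Only active members can be isolated, and there are at most $w(A)$ of them.

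For a list of $T<M$ pools, let $J$ be the set of subjects that never form a pool alone. For $j\in J$, let $\psi_j$ be the sum of $g_q(w(A))$ over the pools in which $j$ is active. Put
$$\Psi_q=\sum_{A:\,w(A)\ge2}w(A)\,g_q(w(A)).$$
This sum has at most $T-(M-|J|)\le T|J|/M$ terms, and $\sum_{j\in J}\psi_j\le\Psi_q$. Using Jensen's inequality for the last statement, we obtain
$$|J|\ge M-T,\qquad\frac{\Psi_q}{|J|}\le\beta(q)\frac TM,\qquad\sum_{j\in J}e^{-\psi_j}\ge|J|\,e^{-\Psi_q/|J|}.\tag{1}$$

**Lemma A.3.** *Let $Y$ be an $r\times\nu$ matrix of independent Bernoulli$(q)$ entries, with $r\ge2$ and $0<q\le1/2$. With probability at least $1-5r^{-4/q}$, the following holds for every integer $K\in[8q^{-1}\ln r,\ \nu]$, with $L=\lceil4q^{-1}\ln(2e\nu/K)\rceil$, and for every population drawn from $Y$.*

1. *Every pool with $w(A)\ge L$ isolates fewer than $K$ pairs.*
2. *For every list of $T<M$ pools, the number of positive pairs that are not isolated is at least*
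$$\tfrac12\nu q\,|J|\,e^{-\Psi_q/|J|}-M(K+5L^2\ln r).$$

*Proof. Part 1.* A column has at most one $1$ in $L$ given rows with probability at most $2(1-q/2)^L\le2e^{-qL/2}$. The probability that some $L$ rows have $K$ such columns is therefore at most
$$r^L\big(2e\nu e^{-qL/2}/K\big)^K\le e^{L\ln r-qLK/4}\le e^{-qLK/8}\le e^{-K/2}.$$
The sum over all admissible $K$ is at most $3r^{-4/q}$. A pool containing these $L$ types can isolate a pair only in such a column, and at most one pair per column.

*Part 2.* Fix a row $y$ and non-empty sets $B_1,\dots,B_h$ of other rows, of total size $W\ge0$. Let $Z$ count the columns that have a $1$ in row $y$ and a $1$ in each $B_k$. Then $Z$ is binomial, and Harris's inequality gives
$$\mathbb EZ\ge\nu q\prod_k\big(1-(1-q)^{|B_k|}\big).$$
Since $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$, we have $\Pr(Z\le\mathbb EZ/2-v)\le e^{-v}$. Take $v=(3W+1+4/q)\ln r$. There are at most $r(2r)^W$ choices with total size $W$. Hence $Z>\mathbb EZ/2-v$ for all choices, except with probability $2r^{-4/q}$.

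For each $j\in J$, apply this with $y$ the type of $j$. As the sets $B_k$, take the other types in each pool with $w(A)<L$ in which $j$ is active, and call their total size $W_j$. Subject $j$ then has at least
$$\tfrac12\nu qe^{-\psi_j}-(3W_j+1+L)\ln r$$
positive pairs that no pool with $w(A)<L$ isolates. Sum over $j\in J$, using $\sum_jW_j\le TL^2$ and (1). By Part 1, the remaining pools isolate at most $MK$ pairs. □

**Random rounds.** In a *round with $H$ pools*, each subject joins one of $H$ pools uniformly and independently. A subject becomes *resolved* for a disease when it lies in a negative pool, or in a positive pool whose other members all lay in negative pools in earlier rounds. A resolved status is known with certainty.

**Lemma A.4.** *Let $p\le1/2$, $\rho\ge1/p$, and $B\ge21p^{-1}\ln\rho$. On $B$ subjects, run $\lceil\log_2(1/p)\rceil+\lceil3\log_2\rho\rceil+2$ rounds, each with $H=\lceil8pB\rceil\le9pB$ pools.*

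1. *For a disease of prevalence at most $p$, a given subject is unresolved after $k$ of these rounds with probability at most $2^{2-k}/p$. It is unresolved at the end with probability at most $\rho^{-3}/2$.*
2. *Given the pools, call a position in $\{1,\dots,B\}$ good if, for every prevalence at most $p$, its subject ends positive and unresolved with probability at most $\rho^{-2}/2$. Each position is good with probability at least $1-1/\rho$.*

*Proof.* Let $k_0=\lceil\log_2(1/p)\rceil$. Except with probability $e^{-pB/3}$, there are at most $2pB$ positives, and they occupy at most a quarter of the pools in each round. Given their placements, each negative subject independently avoids all negative pools in the first $k_0$ rounds with probability at most $p$. Thus, except with total probability $2e^{-pB/3}$, at most $4pB$ subjects have not been in a negative pool after $k_0$ rounds.

In each later round, an unresolved subject avoids the others among these with probability at least $1/2$, and is then resolved. After $k_0+d$ rounds, it is therefore unresolved with probability at most $2^{-d}+2\rho^{-7}$. This is at most $2^{1-d}$ for $d\le\lceil3\log_2\rho\rceil+2$, which proves Part 1.

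For fixed pools, being positive and unresolved is an increasing event, so its probability is largest at prevalence $p$. Part 2 now follows from Markov's inequality. □

**Regrouping.** The next lemma uses a *flag* to mark a known or suspected infection.

**Lemma A.5.** *Suppose that $M$ subjects carry an observed binary flag for each of at most $K$ diseases. Assume that the (status, flag) pairs are independent across subjects and diseases, and identically distributed across subjects. Assume also that, for each disease,*
$$\Pr(\text{flagged})\le a\le1/2,\qquad\Pr(\text{positive and unflagged})\le\xi/2.$$
*Suppose that $m'$ subjects can be diagnosed with at most $t$ expected tests per subject for any set of at most $K$ independent diseases with prevalences at most $\xi$. Then, for $0<\theta<1$, all unflagged statuses can be determined with at most*
$$t+(m'/M)^\theta\exp(Ka^{1-\theta})$$
*expected tests per subject.*

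*Proof.* Sort the subjects by their flag vector $f$. Conditional on all flags, the unflagged statuses are independent, and each is positive with probability at most $\xi$. Divide the subjects with vector $f$ into batches of size $m'$, and apply the assumed policy to their unflagged diseases. Test the leftover subjects individually. Their expected fraction is at most
$$\sum_f\min\{m'/M,\Pr(f)\}\le(m'/M)^\theta\sum_f\Pr(f)^{1-\theta}\le(m'/M)^\theta(1+a^{1-\theta})^K.\qquad\square$$

We always use this lemma as follows. The population is divided into $M$ blocks, and all blocks use the same pooling pattern, on which we condition. The flags for a disease in a block are a function of that disease's statuses in that block. For independent diseases, the $M$ subjects occupying any one position then satisfy the independence hypothesis. Each position is processed separately.

**Lemma A.6.** *For each $\theta\in(0,1/2]$ there is a constant $C_\theta$ with the following property. Let $K\ge1$, $p\le1/2$, and*
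$$\ln m\ge C_\theta\big(Kp^{1-\theta}+\ln(K/p)\big).$$
*Then $m$ subjects can be diagnosed for at most $K$ independent diseases, each of prevalence at most $p$, with at most $C\phi(p)$ expected tests per subject.*

*Proof.* If $p\le1/K$, apply Lemma A.4 to all subjects with $\rho=1/p$, and test each unresolved pair alone. This requires $m\ge21p^{-1}\ln(1/p)$ and uses at most $C\phi(p)+Kp^3\le C'\phi(p)$ tests per subject.

For $p>1/K$, we reduce the prevalence bound from $p$ to $p^2$. Suppose that, for the bound $p^2$, a batch of $m'$ subjects needs at most $t$ tests per subject. Form $M$ blocks of size $\lceil21p^{-1}\ln(1/p)\rceil$. Apply the same random rounds, with $\rho=1/p$, to each block, and flag the resolved positives.

Test individually the subjects outside complete blocks and those at positions that are not good. At good positions, apply Lemma A.5 with $a=p$ and $\xi=p^2$. The total is at most $t+C\phi(p)$ tests per subject, provided that
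$$\ln M\ge\ln m'+\theta^{-1}\big(Kp^{1-\theta}+\ln(1/p)\big).$$
It suffices that $\ln m\ge\ln m'+C\theta^{-1}(Kp^{1-\theta}+\ln(1/p))$.

Iterate over $u=p,p^2,p^4,\dots$, stopping at the first $u\le1/K$. Along this sequence,
$$\sum\phi(u)\le C\phi(p),\qquad\sum u^{1-\theta}\le Cp^{1-\theta},\qquad\sum\ln(1/u)\le4\ln(K/p).$$
Adding the costs and the requirements on $\ln m$ proves the lemma. □

**A first stage with the optimal constant.** The last lemma concerns one disease, and $X$ denotes its set of infected subjects.

**Lemma A.7.** *Fix $\delta\in(0,1/4]$. Let the prevalence $p$ be sufficiently small, and let $\Delta\ge(1+\delta)\ln(1/p)$ be an integer. Put $B=2^{6\Delta}$, $\mu=pB$, and $H=\lceil\mu/\ln2\rceil$. There is a fixed list of $\Delta H$ pools on $B$ subjects, together with a set $F$ computed from their outcomes, such that $|F|\le2\mu$ and*
$$\mathbb E|X\setminus F'|\le\mu\,2^{-(1-\delta)\Delta}.$$
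*Here $F'\subseteq X\cap F$ consists of the members of $F$ that lie in a positive pool containing no other member of $X\cup F$.*

*Proof.* All $o(1)$ terms refer to $p\to0$ and are uniform in $\Delta$. Note that $\mu\ge2^{4\Delta}$.

Use $\Delta$ random rounds with $H$ pools each. Call a set *typical* if its size is within $\mu^{2/3}$ of $\mu$. Let $F$ be the first typical set, in a fixed order, that reproduces all outcomes. If there is none, let $F$ be empty. The set $X$ is typical except with probability $o(1/B)$. Condition on a typical $X$, and let $k=|X|$.

*Step 1: The placements of $X$.* A pool is *private* to $j\in X$ if $j$ is its only infected member. In each round, the pool of $j$ is private with probability $1/2+o(1)$, independently across rounds. Call $j$ *weak* if it has fewer than $2\gamma\Delta$ private pools, and let $\omega$ be the number of weak members. For a sufficiently small $\gamma=\gamma(\delta)>0$, the binomial tail bound gives
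$$\mathbb E\omega\le2\mu\,2^{-(1-\delta/2)\Delta}.\tag{2}$$

For $X'\subseteq X$, the number of pools that miss $X'$ has mean $\Delta H(1-1/H)^{|X'|}$. By bounded differences, it deviates from this mean by more than $k\Delta^{3/4}$ with probability at most $2e^{-2k\sqrt\Delta}$. Take a union bound over the $2^k$ subsets. Except with probability $o(1/B)$,
$$\#\{\text{pools missing }X'\}=\Delta H\big(2^{-|X'|/k}+o(1)\big)\quad\text{for all }X'\subseteq X.\tag{3}$$
Condition on placements of $X$ that satisfy (3).

*Step 2: No distant set is consistent with the outcomes.* Consider a typical candidate $(X\setminus U)\cup W$, where $U\subseteq X$ and $W\cap X=\emptyset$. Write $u=|U|$, $w=|W|$, and $x=u/k$, and suppose that
$$u>2\omega+\mu2^{-\Delta}.$$
Then $|w-u|\le2\mu^{2/3}=o(u)$. The number of candidates with these sizes is at most
$$\binom ku\binom Bw\le\exp\big(u\,[(1-\delta/2)\Delta+3\ln(1/x)]\big).\tag{4}$$
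Call a pool *exposed* if it meets $U$ but misses $X\setminus U$. Consistency requires $W$ to meet every exposed pool and to avoid every negative pool. The placements of $W$ are still independent and uniform.

(a) Case where $x\le e^{-8/\gamma}$. At least half of $U$ is not weak, so at least $\gamma\Delta u$ pools are exposed. Each of the at most $2u\Delta$ placements of $W$ lands in an exposed pool with probability at most $u/H\le x$. The probability of consistency is thus at most $4^{u\Delta}x^{\gamma\Delta u}$. Its product with (4) is at most $e^{-u\Delta}$.

(b) Case where $x>e^{-8/\gamma}$. Put $y=2^{-x}\in[1/2,1)$. By (3), the numbers of negative and exposed pools are
$$z_0=\Delta H\big(\tfrac12+o(1)\big),\qquad z_1=\Delta H\big(\tfrac{1-y}{2y}+o(1)\big).$$
In each round, replace the $w$ placements by a Poisson$(w)$ number of placements, which makes the pools independent. This number equals $w$ with probability at least $1/(e\sqrt w)$. Hence the probability of consistency is at most
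$$(e\sqrt w)^\Delta\,e^{-wz_0/H}\,(1-e^{-w/H})^{z_1}.$$
Since $e^{-w/H}=y+o(1)$, the logarithm of this bound is
$$\frac{\Delta H}{2y}\big[y\ln y+(1-y)\ln(1-y)\big]+o(\Delta H)\le\Delta H\ln y+o(\Delta H)=-(1+o(1))u\Delta.$$
The inequality holds because $y\ln y-(1-y)\ln(1-y)$ is concave on $[1/2,1]$ and vanishes at both endpoints. The product with (4) is at most $e^{-\delta u\Delta/4}$.

There are at most $(B+1)^2$ pairs $(u,w)$, and $u\ge2^{3\Delta}$. Therefore, except with probability $o(1/B)$,
$$|X\setminus F|\le2\omega+\mu2^{-\Delta},\qquad|F\setminus X|\le2\omega+2\mu2^{-\Delta}.$$

*Step 3: Confirming the positives.* A member of $(X\cap F)\setminus F'$ is either weak or has at least $2\gamma\Delta$ private pools, all of which meet $F\setminus X$. Private pools of different members are distinct, and $F\setminus X$ meets at most $\Delta|F\setminus X|$ pools. Hence
$$|X\setminus F'|\le|X\setminus F|+\omega+\frac{|F\setminus X|}{2\gamma}.$$
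The exceptional events contribute $o(1)$ to the expectation. By (2), $\mathbb E|X\setminus F'|=O_\delta(\mu2^{-(1-\delta/2)\Delta})$, which is below the claimed bound for small $p$. Fix a realization of the pools that does at least as well as this average. □

### A.4 Proofs

**Proof of Property 1.** Suppose that a positive pair of $X$ is not isolated. Changing it to $0$ changes no outcome, so the policy gives the same answer on two different matrices, which is impossible. A test that isolates $(j,i)$ in $X$ also isolates it in every $X'\le X$ with $X'_{ji}=1$. □

**Proof of Property 2.** Under independence, let $t_i$ be the expected number of tests whose assay contains disease $i$. Condition on the other columns of $X$ and on the policy's randomness. The outcomes for disease $i$ then form a binary prefix code for column $i$, so the entropy bound gives $t_i\ge m\pi_i\log_2(1/\pi_i)$. Property 1 gives $t_i\ge m\pi_i$. Since the increments $d_i$ are non-increasing, $c(|S|)\ge\sum_{i\in S}d_i$. The expected cost is therefore at least $\sum_id_it_i$. □

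**Proof of Theorem 1.** The last inequality in Part 2 follows from
$$\sigma(s)-\sigma(s\vee\ell_0)\le\pi_s\ln\ell_0\le\phi(\pi_s)\frac{\ln\ell_0}{\ln(e/\pi_1)}.$$

*Upper bounds.* Put $\ell=\lceil\ln m\rceil$ for Part 1 and $\ell=1$ for Part 2. Let $x$ be the least integer with $x\ge\ell$ and $\sigma(x)\le1$.

Test class $0$ individually. By Lemma A.1, this costs $c(n_0)\le CV_\infty$ per subject. For each non-empty class $b\ge1$, set
$$\rho_b=\max\{1,n_b/x\}/p_b.$$
Call the class *regrouped* if $x=\ell$ and $\rho_b<\ell$. This never happens in Part 2, and independence between diseases is used only for regrouped classes.

Run the rounds of Lemma A.4 with parameters $p_b$ and $\rho_b$. For a class that is not regrouped, use $B=m$, which is allowed because $m\ge m_0$. For a regrouped class, use blocks of size $B=\lceil21p_b^{-1}\ln\rho_b\rceil$ with a common pooling pattern. Test each pool only for the diseases of the class for which it has an unresolved member. The omitted outcomes are already known.

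*Cost of the rounds.* Before round $k$, a pair is unresolved with probability at most $2^{3-k}/p_b$. The expected assay size, averaged over the pools of that round, is therefore at most
$$z_{b,k}=n_b\min\{1,2^{-k}p_b^{-2}\}.$$
By concavity, the round costs at most $9p_b\,c(z_{b,k})$ per subject. Write $c(z)=\sum_sd_sh_s(z)$, where $h_s(z)=\min\{1,(z-s+1)_+\}$.

The sum $\sum_kh_s(z_{b,k})$ vanishes if $n_b<s$. Otherwise, it is at most the number of rounds, and also at most $\sum_k\min\{1,z_{b,k}/s\}$. Taking the smaller bound gives
$$\sum_kh_s(z_{b,k})\le C\,\mathbf 1\{n_b\ge s\}\Big(\ln\frac e{p_b}+\ln_+\frac{n_b}{s\vee x}\Big).$$
By Lemma A.1 and the choice of $x$, all rounds together cost at most
$$C\sum_sd_s\big(\phi(\pi_s)+\sigma(s\vee x)\big)\le 2CV(\ell)$$
per subject.

*Cost of finishing.* After its rounds, class $b$ has at most $n_b\rho_b^{-3}\le xp_b\rho_b^{-2}$ unresolved pairs per subject in expectation.

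(a) Case where $x>\ell$. Test each subject alone, once, for all its unresolved diseases. The mean assay size is at most $x$, so the cost is at most $c(x)\le2c(x-1)$. For every $s<x$ we have $\sigma(s\vee\ell)>1$, and hence $c(x-1)\le V(\ell)$.

(b) Case where $x=\ell$ and class $b$ is not regrouped. Test each unresolved pair alone. Since $\rho_b\ge\ell$, this takes at most $p_b$ tests per subject.

(c) Case where class $b$ is regrouped. Here $1/p_b\le\rho_b<\ell$ and $B=O(\ell\ln\ell)$. By enlarging $C_0$, we may assume that $m$ exceeds any given absolute constant. Test individually the subjects outside complete blocks and those at positions that are not good. This takes at most $B/m+1/\rho_b\le2p_b$ tests per subject.

Split the class into groups of at most $K=\lfloor\eta\ell\rfloor$ diseases, where $\eta>0$ is a small absolute constant. There are $O(p_b\rho_b)$ groups. For each group and each good position, flag the resolved positives and apply Lemma A.5 with
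$$a=p_b,\qquad\xi=\rho_b^{-2}>\ell^{-2},\qquad\theta=1/2,\qquad m'=\lceil m^{1/4}\rceil,\qquad M=\lfloor m/B\rfloor.$$
For small $\eta$, Lemma A.6 applies to $m'$ subjects and gives $t\le C\phi(\xi)$. Also, $(m'/M)^{1/2}e^K\le m^{-1/8}\le\xi$. Each group thus takes $O(\phi(\xi))=O(1/\rho_b)$ tests per subject, and the class takes $O(p_b)$.

In cases (b) and (c), each test costs at most $c(n_b)$. By Lemma A.1, the total over all classes is at most $CV_\infty\le CV(\ell)$. No decision of the policy depends on $c$.

*Lower bounds.* Let $r\ge m_0$, and now put $\ell=\lceil\ln r\rceil$. Let $Y$ be an $r\times n$ matrix with independent entries, where those in the columns of class $b$ are Bernoulli$(q_b)$ with $q_b=p_b/4$. With probability at least $3/4$, the conclusions of Lemma A.3 hold for every class. We claim that, on this event, every certificate for every population of $M$ subjects drawn from $Y$ satisfies
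$$V(\ell)\le C\big(\text{cost}/M+V_\infty\big).\tag{5}$$

Both sides are linear in $c$, and $c(k)=\sum_s(d_s-d_{s+1})\min\{k,s\}$ with $d_{n+1}=0$. It therefore suffices to treat $c(k)=\min\{k,s\}$. Put $x=s\vee\ell$. For this cost function,
$$V_\infty\ge s\,\phi(\pi_s),\qquad V(\ell)\le s,\qquad V(\ell)\le2V_\infty+s\,\sigma(x).\tag{6}$$
The last inequality uses $\sum_{k\le s}\sum_{k<i\le s}\pi_i/i\le\sum_{i\le s}\pi_i$.

If the cost is at least $Ms/2$, then (5) is immediate. Otherwise, consider the list of the $T$ pools whose assays have at least $s$ diseases. We have $T<M/2$, so $|J|>M/2$. The other tests isolate fewer than $Ms/2$ pairs in total.

Take a class with $R_b:=n_b/x\ge8/q_b$, and apply Lemma A.3(2) with $K=8x/q_b$. Then $L\le5q_b^{-1}\ln R_b$. Since the full list is a certificate,
$$\tfrac14n_bq_b\,e^{-2\Psi_{q_b}/M}\le s/2+K+5L^2\ln r\le Cx\,q_b^{-2}(\ln R_b)^2.$$
Using $(\ln R_b)^2\le C\sqrt{R_b}$, we obtain
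$$\ln R_b\le4\Psi_{q_b}/M+C\ln(e/p_b).$$
This also holds, trivially, when $1\le R_b<8/q_b$.

Multiply by $p_b$ and sum over the classes with $n_b\ge x$. The numbers $w(A)$ are the same for all classes, so Lemma A.2 gives $\sum_bp_b\Psi_{q_b}\le CT$. Lemma A.1 then yields
$$\sigma(x)\le CT/M+C\phi(\pi_s).$$
The cost is at least $sT$, so (6) proves (5).

For Part 1, take $r=M=m$, give subject $j$ type $j$, and couple the matrices so that $Y\le X$. Property 1 and (5) give $V(\ell)\le C(TC^{\rm ind}+V_\infty)$. Property 2 absorbs the term $V_\infty$.

For Part 2, take $r=m_0$. Since $q_b\le\pi_i/2$ for each disease $i$ in class $b$, the frequency of $1$s in column $i$ exceeds $\pi_i$ with probability at most $e^{-r\pi_i/6}\le1/(4n)$. We can therefore fix a matrix $Y$ that satisfies (5) and has no such column.

Let each subject draw a uniform row of $Y$. Then switch each $0$ in column $i$ to $1$ independently, with the probability that makes the marginal exactly $\pi_i$. This defines an admissible law $P$. Property 1, (5), and Property 2 give $V(\ell_0)\le C\,TC^{\rm rob}$. □

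**Proof of Theorem 2.** Fix a small $\delta\in(0,1/4]$. Put $R=n$ in the robust model and $R=np/\ln m$ in the independent model. All $o(1)$ terms refer to $p\to0$. They are uniform over $n$ and over $m\ge(n/p)^{C(\delta)}$, where $C(\delta)$ is sufficiently large.

*Upper bounds.* Individual testing gives the bound $1$. For the other bound, put
$$\bar R=R\vee p^{-\ln2},\qquad\Delta=\lceil(1+3\delta)\log_2\bar R\rceil,\qquad\xi_0=p\,\bar R^{-1-\delta}.$$
Since $\log_2\bar R\ge\ln(1/p)$, Lemma A.7 applies. Its block size satisfies $B\le(n/p)^{12}$, and it gives $\mathbb E|X\setminus F'|\le\xi_0B$ for each block and each disease. The policy has three phases.

1. In every block, test the pools of Lemma A.7 for all diseases, and compute $F$ for each disease.
2. Determine all statuses outside $F$. This reveals $X\cup F$, and hence $F'$.
3. Determine all statuses outside $F'$. The members of $F'$ are certainly positive, so the diagnosis is complete.

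Subjects outside complete blocks are tested individually, which adds $o(p)$ tests per subject. Phase 1 uses
$$\frac{\Delta H}B=(1+3\delta+o(1))\,\frac{p\ln\bar R}{(\ln2)^2}=(1+3\delta+o(1))\,p\max\Big\{\log_2\frac1p,\frac{\ln R}{(\ln2)^2}\Big\}$$
tests per subject. It remains to perform Phases 2 and 3 with $o(p)$ tests per subject.

(a) Robust model. Treat each block and each disease separately. Repeated binary search finds all $k$ positives among at most $B$ subjects with at most $1+k(1+\log_2B)$ tests. Since $n\le\bar R$, the two phases use at most $2n(1/B+7\Delta\xi_0)=o(p)$ tests per subject. This estimate depends only on the marginal prevalences.

(b) Independent model. Put $\theta=\delta/10$, $a=p^{1-\theta}$, and $\xi=\xi_0p^{-\theta}\le p$. Discard position $j$ if $\Pr(j\in F)>a$ or $\Pr(j\in X\setminus F')>\xi/2$. By Markov's inequality, at most a fraction $4p^\theta$ of the positions is discarded.

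Fill the discarded positions with simulated subjects. The policy draws their statuses independently with prevalence $p$ and includes them in the pooled outcomes. This preserves the law of each block and increases the number of tests per real subject by a factor $1+o(1)$.

Split the diseases into groups of size at most
$$K=\min\{n,\lfloor p^{3\theta-1}\ln m\rfloor\}.$$
At most $3\bar Rp^{-3\theta}$ groups are needed. For each group and each retained position, apply Lemma A.5 with $m'=\lceil m^{1/4}\rceil$. Use membership in $F$ as the flag in Phase 2, and membership in $F'$ in Phase 3. We have
$$K\xi^{1-\theta}\le Ka^{1-\theta}\le p^\theta\ln m,\qquad\ln(K/\xi)\le3\ln(n/p).$$
For large $C(\delta)$, Lemma A.6 therefore gives $t\le C\phi(\xi)$. The second term in Lemma A.5 is at most $m^{-\theta/3}\le\xi$. The two phases together use
$$O\big(\bar Rp^{-3\theta}\phi(\xi)\big)=O\big(p\cdot p^{-4\theta}\bar R^{-\delta}\ln\bar R\big)=o(p)$$
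tests per subject, because $p^{-4\theta}\le\bar R^{0.6\delta}$.

*Lower bounds.* If $R\le p^{-\ln2}$, Property 2 suffices. Assume now that $R>p^{-\ln2}$, so that $R\to\infty$.

(a) Robust model. Put $q=(\ln2)^2/\ln n$. By Lemma A.3 and Chernoff's inequality, there is an $n\times n$ matrix $Y$ that satisfies the conclusions of that lemma and has all column frequencies at most $(1+\delta)q$. Give each subject a uniform row of $Y$ with probability
$$\alpha=\min\Big\{1,\frac p{(1+\delta)q}\Big\},$$
and the zero row otherwise. Add independent infections to raise each marginal to exactly $p$.

Suppose that $M\ge1$ subjects received a row of $Y$. By Property 1, the policy's pools, restricted to these subjects, isolate all positive pairs of the population drawn from $Y$. Suppose that there were at most $(1-2\delta)M$ pools. Then (1) and Lemma A.2 would give
$$|J|\ge2\delta M,\qquad\Psi_q/|J|\le(1-\delta)\ln n.$$
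Apply Lemma A.3(2) with $K=\lceil8q^{-1}\ln n\rceil$, so that both $K$ and $L$ are $O((\ln n)^2)$. At least
$$M\big(\delta q\,n^\delta-O((\ln n)^5)\big)>0$$
pairs would not be isolated, a contradiction. Since $\mathbb EM=\alpha m$,
$$T^{\rm rob}\ge(1-2\delta)\alpha\ge\frac{1-2\delta}{1+\delta}\,\tau(p,n).$$

(b) Independent model. Put $t=(1-3\delta)\tau(p,R)\le3p\ln R$. We show that, with probability $1-o(1)$, the matrix $X$ has no certificate with at most $tm$ tests.

Apply Lemma A.3(1) with $Y=X$ and $K=\lceil8p^{-1}\ln m\rceil$, so that $L\le5p^{-1}\ln R$. With probability $1-o(1)$, any collection of at most $tm$ pools, each of size at least $L$, isolates at most
$$tmK\le27\,m\ln m\ln R\tag{7}$$
pairs.

For the smaller pools, let $D=\lceil15\delta^{-1}(\ln R)^2\rceil$. A *skeleton* is a set of at least $(1-\delta)m$ subjects, together with a list of at most $tm$ pools on that set, in which each subject appears at most $D$ times. There are at most $(m+2)^{Dm}$ skeletons, because each subject is either omitted or selects at most $D$ pool labels.

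Fix a skeleton, and let $Z$ count the positive pairs of its subjects that its pools do not isolate. Regard all subjects as having distinct types. Harris's inequality, (1), and Lemma A.2 give
$$\mathbb EZ\ge np\cdot2\delta m\cdot e^{-\beta(p)t/(1-\delta)}\ge2\delta\,mnp\,R^{-(1-\delta)}=2\delta R^\delta\,m\ln m.$$

The count $Z$ is increasing in $X$. Changing one entry from $1$ to $0$ lowers it by at most $D+1$, since this removes that pair and newly isolates at most one pair in each of the subject's pools. Conversely, a counted pair can be removed by at most $D+1$ single-entry changes. These are its own entry and, in each of its pools, the other positive member if there is exactly one.

The McDiarmid–Reed inequality thus applies to $Z/(D+1)$ with $a=D+1$, and gives
$$\Pr(Z\le\mathbb EZ/2)\le\exp\Big(-\frac{\mathbb EZ}{10(D+1)^2}\Big).$$
Since $R^\delta/D^3\to\infty$, a union bound shows that, with probability $1-o(1)$, every skeleton has $Z\ge\delta R^\delta m\ln m$.

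Now take any list of at most $tm$ pools. Those of size below $L$ have total size at most $tmL\le15m(\ln R)^2$. Hence at most $\delta m$ subjects lie in more than $D$ of them, and deleting these subjects produces a skeleton. Restoring the deleted subjects cannot cause a pair counted by $Z$ to become isolated.

The small pools therefore leave at least $\delta R^\delta m\ln m$ pairs unisolated. For large $R$ this exceeds (7), so the list is not a certificate. By Property 1, $T^{\rm ind}\ge(1-o(1))t$.

Choosing $\delta$ small in terms of $\varepsilon$ completes the proof. □

**Proof of Corollaries 1 and 2.** Corollary 1 follows by substitution in Theorem 2. In Corollary 2, Property 2 gives the lower bound. For the upper bound, the policy of Theorem 2 uses $(1+o(1))\,p\log_2(1/p)$ tests per subject, and each test costs at most $c(n)$. □
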